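# The number of blind frequencies needed to count superimposed sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasilikelihood approach to model order selection avoids a frequency search by correlating the data with sinusoids at preassigned, or blind, frequencies. We determine how many blind frequencies it needs. There are $n$ samples in white Gaussian noise of known level. Each candidate frequency lies in a known interval of width $W$, and the intervals and their mirror images are separated by a fixed gap. Every sinusoid present has per-sample signal-to-noise ratio at least $z^2$. The algorithm sees only the correlator outputs and the energy of the data. For a small worst-case error probability $\alpha$, put $\ell=\ln((1+W/z^2)/\alpha)$. If $n$ and $nz^2/\ell$ are large enough, the least number of blind frequencies is $1+W\sqrt{n\ell}/z$, up to factors depending only on the gap.

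For fixed intervals, $z$ and $\alpha$, this number has order $\sqrt n$. Choosing the frequencies sequentially does not reduce the order, and keeping them two Fourier bins apart raises it to $\sqrt{n\ln n}$. The bound is attained by an eigenvalue test whose guarantee does not depend on the ratios of the amplitudes. The lower bound rests on a weak-type inequality: the span of any $m$ complex exponentials captures only a fraction $O(m^2/n^2)$ of the energy of a complex sinusoid at most frequencies.

**Index Terms.** Model order selection, sinusoids in noise, quasilikelihood approach, blind frequency estimates, minimax error probability, amplitudes unevenness.

## I. Introduction

We consider the problem of counting sinusoids without estimating their frequencies. Standard model order selection (MOS) algorithms maximize the likelihood over the frequencies and add a penalty [2]. The search usually starts on a grid of spacing $O(1/n)$, where $n$ is the number of samples [3]–[5]. An interval of width $W$ then takes on the order of $nW$ correlations.

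Kharin [1] studies a cheaper quasilikelihood (QL) approach, which uses one blind frequency for each candidate sinusoid. He proposes data-dependent penalties that tolerate frequency errors at high signal-to-noise ratio (SNR), and he finds the tolerable errors numerically. He also finds that this tolerance limits the ratio of the strongest amplitude to the weakest. It is natural to ask how far the approach can go if the decision rule and the number and positions of the blind frequencies are all optimized.

We answer this question up to constant factors, for unmodulated sinusoids in separated intervals and a known noise level (Theorem 3). At fixed SNR, the consequences are as follows.

1. With one blind frequency per candidate, the worst-case error probability of every rule is at least $1/2-o(1)$ once $W\ge4\pi/n$.
2. With $m$ well-placed frequencies, where $m$ exceeds a constant, uniformly consistent counting is possible exactly when $m/(W\sqrt n)\to\infty$. Sequential choice does not change this condition.
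3. For fixed intervals and a fixed small error probability, order $\sqrt n$ frequencies are necessary and sufficient. If they must be two Fourier bins apart, the order is $\sqrt{n\ln n}$.

None of our upper bounds restricts the amplitude ratios.

The main difficulty is the lower bound. Nearly equal blind frequencies can be combined with very large coefficients, so adding up the sidelobes of the individual correlators gives no upper bound on what they capture. A dimension count does not suffice either. Any $m$-dimensional subspace captures the fraction $m/n$ of a sinusoid's energy on average over frequency, and random projections achieve about this fraction [6]. We prove that for spans of exponentials the typical fraction is only $O(m^2/n^2)$. For worst-frequency design over arbitrary linear measurements, with Fisher information as the criterion, see [7].

The scale $m^2/n$ is known from endpoint inequalities for exponential sums due to Kós, Denisov and Erdélyi; see [8]. It also appears in Zhang's extrapolation bound [9] and in the spectral approximation theorem of Cai, Chen and Shao described there. Those results control values in time, or the total error of a spectral approximation. We need the size of the projection at individual frequencies, for the whole span and without logarithmic loss. Our inequality is an analogue of the lemma of Boole and Loomis on sums of simple fractions [10].

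Section II fixes the model and Section III constructs the algorithm. Section IV contains the lower bounds and the main theorem. Sections V and VI treat restricted choices of blind frequencies and uneven amplitudes. Classical facts and two longer proofs are in the appendices.

## II. Problem Formulation

We observe

$$x(t)=\sum_{l=1}^{\nu_0}a_l\cos(\omega_lt-\varphi_l)+\sigma\xi(t),\qquad t=0,\dots,n-1, \tag{1}$$

where the $\xi(t)$ are independent standard Gaussian variables. This is the model of [1] without modulation. The order $\nu_0\in\{1,\dots,\mathcal N\}$ is unknown, and $\mathcal N\ge2$. The noise level is known, so we set $\sigma=1$. The phases are arbitrary. The amplitudes satisfy only

$$a_l\ge a:=\sqrt2\,z>0 .$$

Frequencies are points of $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\theta-\theta'|$ is the distance in $\mathbb T$. We assume $\omega_l\in\Omega_l$, where $\Omega_l\subset(0,\pi)$ is a known closed interval of length $W>0$. The $2\mathcal N$ arcs $\pm\Omega_l$ are at pairwise distance at least $\Delta>0$. In particular, $\mathcal N\le\pi/\Delta$.

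The correlator at a blind frequency $\lambda\in\mathbb T$ returns

$$X(\lambda)=\sum_{t=0}^{n-1}x(t)e^{-i\lambda t}.$$

*Definition.* A *bank* is a list $\lambda_1,\dots,\lambda_m$ of blind frequencies, with $m\ge1$. They need not lie in the intervals $\Omega_l$. A *blind algorithm* is any possibly randomized estimate $\hat\nu$ based on $X(\lambda_1),\dots,X(\lambda_m)$ and $\|x\|^2$. A *sequential algorithm* may also choose each $\lambda_j$ at random and from the earlier outputs. It uses $\|x\|^2$ only in its final decision.

For model (1), the QL algorithms of [1] are blind algorithms; see [1, Eqs. (9), (10)]. Correlator outputs are treated as exact numbers.

Let $\bar p_e$ be the supremum of $\Pr(\hat\nu\ne\nu_0)$ over all admissible parameters. Let $M(\alpha)$ be the least $m$ for which some blind algorithm has $\bar p_e\le\alpha$.

The letters $c,C$ denote positive absolute constants, and $C_\Delta$ depends only on $\Delta$. Their values may change between occurrences. Facts F1–F4 are stated in Appendix A.

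## III. Algorithm Design

The algorithm combines a cluster of blind frequencies into a window with a wide response. It applies this window to shifted, decimated copies of the data, a device familiar from sparse Fourier algorithms [11]. It then compares two small Hankel matrices, in the spirit of matrix pencil methods [12].

For a window $w$ of length $L$, write $\hat w(\theta)=\sum_{t=0}^{L-1}w(t)e^{i\theta t}$.

**Lemma 1.** *Let $k\ge2$ be even, $0<d\le1$ and $Ld\ge160k^2$. There is a sum $w$ of $k$ complex exponentials with real frequencies such that*

$$w(L)=0,\qquad\sum_{t=0}^{L-1}|w(t)|^2=1,\qquad|\hat w(\theta)|\ge\frac{k}{7d\sqrt L}\quad(d\le\theta\le2d).$$

The proof is in Appendix B.

Put $p=\lceil4\pi/\Delta\rceil$. Apply F2 to the trapezoid that equals $3$ on $\Omega_l$ and vanishes at distance at least $\Delta$ from it. Approximation within $1/4$ gives a trigonometric polynomial $g_l(\theta)=\sum_{|s|\le D}g_{ls}e^{is\theta}$, where $D$ depends only on $\Delta$. It satisfies $|g_l|\ge2$ on $\Omega_l$, $|g_l|\le1/4$ on the other $2\mathcal N-1$ arcs, and $|g_{ls}|\le4$. Set

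$$\Gamma=8D+5,\qquad q=2D+2p-1,\qquad L=\lfloor n/q\rfloor .$$

For a vector $\mathbf y=(y_0,\dots,y_{q-1})$, define the $p\times p$ matrices

$$Y=(y_{D+r+r'})_{r,r'=0}^{p-1},\qquad Y_l=\Big(\sum_{|s|\le D}g_{ls}\,y_{D+r+r'+s}\Big)_{r,r'=0}^{p-1}.$$

Let $T_l(\mathbf y)$ be the largest eigenvalue of $Y_l^*Y_l-Y^*Y$.

**Lemma 2.** *Let $y_r=\sum_\theta b_\theta e^{i\theta r}+\epsilon_r$, with at most one frequency $\theta$ in each arc $\pm\Omega_1,\dots,\pm\Omega_{\mathcal N}$ and no other frequencies. Suppose $|\epsilon_r|\le\eta$ for all $r$, where $\eta>0$.*

*1) If no frequency lies in $\Omega_l$, then $T_l\le2(\Gamma p\eta)^2$.*

*2) If some $\theta\in\Omega_l$ has $|b_\theta|\ge5\Gamma\eta$, then $T_l>2(\Gamma p\eta)^2$.*

*Proof.* Let $Y^0,Y_l^0$ be the noiseless matrices. Then $\|Y-Y^0\|\le p\eta$ and $\|Y_l-Y_l^0\|\le(\Gamma-1)p\eta$.

For a unit vector $v$, put $\hat v(\theta)=\sum_{r<p}v_re^{i\theta r}$. The vector $Y^0v$ is a combination of the vectors $(e^{i\theta r})_{r<p}$ with coefficients $b_\theta e^{i\theta D}\hat v(\theta)$. In $Y_l^0v$, each coefficient is multiplied by $g_l(\theta)$. By F1, the Gram matrix of these vectors has its spectrum in $[p/2,3p/2]$.

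In case 1, it follows that $\|Y_l^0v\|\le\frac12\|Y^0v\|$. Hence $\|Y_lv\|\le\frac12\|Yv\|+\Gamma p\eta$, and squaring gives the claim.

In case 2, the Gram bound provides a unit $v$ with $|\hat v(\theta)|^2\ge p/2$ and $\hat v=0$ at all the other frequencies. Then

$$\|Y^0v\|\ge|b_\theta|p/\sqrt2\ge3\Gamma p\eta,\qquad\|Y_l^0v\|\ge2\|Y^0v\|.$$

Thus $\|Y_lv\|-\|Yv\|\ge2\Gamma p\eta$, which gives $T_l\ge4(\Gamma p\eta)^2$. ∎

We now obtain such vectors from correlators. For $0\le r<q$ and $\theta\in\mathbb T$,

$$\sum_{t:\,0\le r+qt<n}x(r+qt)e^{-i\theta t}=\frac1q\sum_{\lambda\in\mathbb T:\ q\lambda=\theta}e^{i\lambda r}X(\lambda). \tag{2}$$

The left sum ends at $t=L-1$ or at $t=L$. Let $w$ be a unit-norm window made of $k$ exponentials, with $w(L)=0$. By (2), $qk$ correlators determine the whole vector

$$y_r(\theta)=\sum_{t=0}^{L-1}w(t)e^{-i\theta t}x(r+qt),\qquad0\le r<q. \tag{3}$$

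This vector has the form required by Lemma 2, and

$$|b_{\omega_l}|=\tfrac12a_l\,|\hat w(q\omega_l-\theta)|,\qquad\Pr(|\epsilon_r|>\eta)\le4e^{-\eta^2/4}. \tag{4}$$

The tail bound holds because the real and imaginary parts of $\epsilon_r$ are centered Gaussian variables with variance at most one.

**The algorithm** has tuning parameters $k,d,\eta$. Take $w$ from Lemma 1 and put $J=\lceil qW/d\rceil$. Compute (3) at the points

$$\theta=q\min\Omega_l+(s-1)d,\qquad1\le l\le\mathcal N,\quad0\le s<J.$$

Return the largest $l$ for which $T_l>2(\Gamma p\eta)^2$ on at least one of these vectors. Return $1$ if there is no such $l$.

The bank has at most $\mathcal NJqk$ frequencies. Every admissible $\omega_l$ satisfies $q\omega_l-\theta\in[d,2d]$ at one of the chosen points. By Lemmas 1 and 2, the answer is correct whenever

$$\max|\epsilon_r|\le\eta\le\frac{a_{\nu_0}k}{70\,\Gamma d\sqrt L}, \tag{5}$$

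where the maximum is over all the computed vectors. The other amplitudes do not appear in this condition.

## IV. Consistency and Performance Analysis

### A. Energy captured by a bank

Write $e_\omega=(e^{i\omega t})_{t=0}^{n-1}$, so that $\|e_\omega\|^2=n$.

**Theorem 1.** *Let $P$ be the orthogonal projector of $\mathbb C^n$ onto the span of any $m$ vectors $e_{\lambda_1},\dots,e_{\lambda_m}$. For every $y>0$,*

$$\operatorname{mes}\{\omega\in\mathbb T:\|Pe_\omega\|^2>y\}\le\frac{Cm}{\sqrt{ny}}.$$

The proof is in Appendix B. No separation of the $\lambda_j$ is assumed. Lemma 1, with $L=n$, shows that the bound is sharp up to the constant in the range covered by that lemma.

In Sections IV and V, $P$ projects onto the span of the vectors $e_{\pm\lambda_j}$ of a bank. It is a real matrix. Put $P^\perp=I-P$ and $\mathcal E(\omega)=\|Pe_\omega\|^2$. The data of a blind algorithm are equivalent to the independent pair $(Px,\|P^\perp x\|^2)$. By Theorem 1, there is an absolute constant $C_1$ such that every bank satisfies

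$$\operatorname{mes}\{\mathcal E>y_0\}\le\frac W8,\qquad y_0=\frac{C_1m^2}{nW^2}. \tag{6}$$

### B. Lower bounds on the error probability

Let $c_\omega(t)=\cos\big(\omega(t-\frac{n-1}2)-\frac\pi4\big)$. By symmetry about the middle of the record, $\|c_\omega\|^2=n/2$. Since $P$ is real, $\|Pc_\omega\|^2\le\mathcal E(\omega)$. For $\omega_1\in\Omega_1$ and $\omega_2\in\Omega_2$, put

$$u_1=c_{\omega_1},\qquad u_2=c_{\omega_1}\pm c_{\omega_2},$$

with the sign that makes the cross term nonnegative. Then $n\le\|u_2\|^2\le2n$. The signals

$$s_1=a\frac{\|u_2\|}{\|u_1\|}u_1,\qquad s_2=au_2 \tag{7}$$

are admissible, have orders one and two, and have equal energy. If $\mathcal E(\omega_1),\mathcal E(\omega_2)\le y$, then, with $R=2a\sqrt y$,

$$\|Ps_1\|,\ \|Ps_2\|\le R,\qquad\big|\,\|P^\perp s_1\|-\|P^\perp s_2\|\,\big|\le R. \tag{8}$$

The last inequality holds because the squares of the two norms differ by at most $R^2$.

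The *overlap* of two probability laws is one minus their total variation distance. The law of $\|P^\perp x\|^2$ depends on the signal $s$ only through $\|P^\perp s\|$. Rotating the two means onto one ray shows that, under (8), the two laws of $\|P^\perp x\|^2$ have overlap at least $2\Phi(-R/2)$. Here $\Phi$ is the standard normal distribution function.

**Theorem 2.** *Every sequential algorithm that uses at most $m$ frequencies satisfies*

$$\bar p_e\ge c\exp\Big(-C\frac{z^2m^2}{nW^2}\Big).$$

*Proof.* Let $\Pr_0$ be the law under pure noise. The final bank is random, but (6) holds for each realization. By Fubini's theorem, there are fixed $\omega_l\in\Omega_l$, $l=1,2$, with $\Pr_0(\mathcal E(\omega_l)>y_0)\le1/8$. Use these frequencies in (7), and put $R=2a\sqrt{y_0}$.

Orthonormalize the queried cosine and sine vectors in their order of appearance, discarding dependent ones. This gives vectors $v_1,v_2,\dots$, each determined by the earlier outputs and the algorithm's randomness. By induction, given the past, the unobserved component of $x$ is standard Gaussian on its subspace, centered at the corresponding component of the signal. Therefore the record of queries and outputs has likelihood ratio

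$$\exp\big(Z_s-\tfrac12\|Ps\|^2\big),\qquad Z_s=\sum_k\langle v_k,s\rangle\langle v_k,x\rangle,$$

under the signal $s$ relative to $\Pr_0$.

Under $\Pr_0$, the partial sums of $Z_s$ form a martingale with total conditional variance $\|Ps\|^2$. Stop it just before this variance would exceed $R^2$. Chebyshev's inequality gives

$$\Pr\nolimits_0\big(\|Ps\|\le R,\ |Z_s|>4R\big)\le1/16 .$$

Thus, with $\Pr_0$-probability at least $1/2$, (8) holds and the likelihood ratios of both $s_1$ and $s_2$ are at least $e^{-4R-R^2/2}$. Given such a record, the two conditional laws of the energy have overlap at least $2\Phi(-R/2)$. The two error probabilities therefore sum to at least

$$e^{-4R-R^2/2}\,\Phi(-R/2)\ge ce^{-CR^2}.$$

Since $R^2=8z^2y_0$, the theorem follows. ∎

A fixed bank pays an additional price for not knowing where the captured energy lies. We measure it by the standard second moment method [13].

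Fix a bank and sets $G_l\subset\Omega_l$, $l=1,2$, of measure at least $W/2$, on which $\mathcal E\le y\le n/16$. Draw $\omega_l$ independently and uniformly from $G_l$. With a further independent fair sign, put

$$\tilde s_\nu=\pm a\sqrt{2n}\,\frac{u_\nu}{\|P^\perp u_\nu\|},\qquad\nu=1,2.$$

Since $n/4\le\|P^\perp u_\nu\|^2\le2n$, the amplitudes lie in $[a,\sqrt8\,a]$, and $\|P\tilde s_\nu\|^2\le64z^2y$. Let

$$\mathcal Q_\nu=\mathrm E\langle P\tilde s_\nu,\tilde s_\nu'\rangle^2,$$

where $\tilde s'_\nu$ is an independent copy of $\tilde s_\nu$.

**Lemma 3.** *If $\mathcal Q_\nu e^{64z^2y}\le1/2$ for $\nu=1,2$, then every blind algorithm on this bank has $\bar p_e\ge1/4$.*

*Proof.* The norm $\|P^\perp\tilde s_\nu\|$ is the same constant in both mixtures. Hence $\|P^\perp x\|^2$ has the same law in both and is independent of $Px$. The chi-square divergence of the mixture law of $Px$ from its pure-noise law is

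$$\mathrm E\cosh\langle P\tilde s_\nu,P\tilde s'_\nu\rangle-1\le\tfrac12\mathcal Q_\nu e^{64z^2y}\le\tfrac14 .$$

Each mixture law is thus within total variation $1/4$ of the pure-noise law, and within $1/2$ of the other. The two average error probabilities sum to at least $1/2$. ∎

### C. The least number of blind frequencies

**Theorem 3.** *There is an absolute $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$ and*

$$\ell=\ln\frac{1+W/z^2}{\alpha}.$$

*If $n\ge C_\Delta$ and $nz^2\ge C_\Delta\ell$, then*

$$c\Big(1+\frac{W\sqrt{n\ell}}z\Big)\le M(\alpha)\le C_\Delta\Big(1+\frac{W\sqrt{n\ell}}z\Big).$$

*The algorithm of Section III attains the upper bound.*

*Proof.* Take $\alpha_0\le1/5$, so that $\ell\ge1$.

*Lower bound.* Suppose $\bar p_e\le\alpha$, and put $\mu=z^2m^2/(nW^2)$. Since $m\ge1$, it suffices to prove $\mu\ge c\ell$. For small $\alpha_0$, Theorem 2 gives

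$$\mu\ge c\ln(1/\alpha)\ge c. \tag{9}$$

If $y_0>n/16$, then $\mu\ge cnz^2\ge c\ell$. Otherwise use Lemma 3 with $y=y_0$ and $G_l=\Omega_l\cap\{\mathcal E\le y_0\}$. The frequencies have densities at most $2/W$. Parseval's identity therefore gives $\mathrm E\langle f,\tilde s'_\nu\rangle^2\le Cz^2\|f\|^2/W$ for every real vector $f$. Taking $f=P\tilde s_\nu$, we obtain

$$\mathcal Q_\nu e^{64z^2y_0}\le C\frac{z^2}We^{C\mu}.$$

Because $\bar p_e<1/4$, the right side must exceed $1/2$. Hence $\ln(W/z^2)\le C+C\mu$. Together with (9), this gives $\mu\ge c\ell$.

*Upper bound.* Let $\tau=\min\{1,z/\sqrt{n\ell}\}$. Let $c_0\in(0,1/6]$ be a constant depending on $\Delta$, to be fixed below. Choose

$$k=\text{the largest even integer}\le\min\Big\{2+\frac W\tau,\ \frac{c_0L\tau}{160}\Big\},\qquad d=c_0k\tau,\qquad\eta=\frac{\sqrt\ell}{50\,\Gamma c_0}.$$

We have $n\tau=\min\{n,\sqrt{nz^2/\ell}\}$. The hypotheses, with a large enough $C_\Delta$, therefore ensure $L\ge n/(2q)$ and $k\ge2$. Also $d\le c_0(2+W)\le1$ and $Ld\ge160k^2$, so Lemma 1 applies.

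The size of the bank is at most

$$\mathcal NJqk\le\mathcal Nq\Big(k+\frac{qW}{c_0\tau}\Big)\le\frac{C_\Delta}{c_0}\Big(1+\frac{W\sqrt{n\ell}}z\Big).$$

The right inequality in (5) holds because its right side is at least

$$\frac{\sqrt2\,z}{70\,\Gamma c_0\tau\sqrt n}\ge\eta .$$

Since $k$ is at least half the minimum that defines it,

$$J\le1+\frac{2q}{c_0}+\frac{320\,qW}{c_0^2L\tau^2}\le C_\Delta c_0^{-2}\,\ell\,(1+W/z^2).$$

By (4), (5) and a union bound,

$$\bar p_e\le4q\mathcal NJe^{-\eta^2/4}\le C_\Delta c_0^{-2}\,\ell\,(1+W/z^2)\exp\Big(-\frac{\ell}{10^4\Gamma^2c_0^2}\Big).$$

The constant $C_\Delta$ in this bound does not depend on $c_0$. For small enough $c_0$, the bound is at most $(1+W/z^2)e^{-\ell}=\alpha$ for every $\ell\ge1$. ∎

If $z^2\ge W$, then $\ell\le2\ln(1/\alpha)$. Under the hypotheses of Theorem 3, Theorem 2 then shows that sequential choice saves at most a factor $C_\Delta$.

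### D. Consistency

**Theorem 4.** *Fix $z$ and $\Delta$, and let the width $W_n$ and the budget $m_n\ge C_\Delta$ depend on $n$. Blind algorithms with at most $m_n$ frequencies and $\bar p_e\to0$ exist if and only if*

$$\frac{m_n}{W_n\sqrt n}\to\infty .$$

*The same statement holds for sequential algorithms.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, take the constant here to be twice that of Theorem 3. Apply that theorem with $\alpha_n\to0$ so slowly that $\ell=o(n)$ and $W_n\sqrt{n\ell}=o(m_n)$. ∎

In particular, a bounded number of blind frequencies suffices exactly when $W_n=o(n^{-1/2})$.

## V. Scope of the Quasilikelihood Approach

Call a bank *resolved* if its $2m$ points $\pm\lambda_j$ are at pairwise distance at least $4\pi/n$, that is, two Fourier bins. By F1, its Gram matrix is at least $(n/2)I$. Also $|\langle e_\omega,e_\lambda\rangle|\le\pi/|\omega-\lambda|$. With sums over all $2m$ points, it follows that

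$$P\preceq F:=\frac2n\sum_\lambda e_\lambda e_\lambda^*,\qquad\mathcal E(\omega)\le\frac{2\pi^2}nS(\omega),\qquad S(\omega):=\sum_\lambda\frac1{|\omega-\lambda|^2}. \tag{10}$$

### A. One blind frequency per sinusoid

**Theorem 5.** *Let the bank consist of one frequency $\lambda_l$ in each $\Omega_l$. If $\min\{W,\Delta\}\ge4\pi/n$, then every blind algorithm on this bank has*

$$\bar p_e\ge\tfrac12-C_\Delta z/\sqrt n .$$

*Proof.* The bank is resolved. For $l=1,2$, one of the points $\lambda_l\pm2\pi/n$ lies in $\Omega_l$; call it $\omega_l$. Then $e_{\omega_l}\perp e_{\lambda_l}$, and all the other points $\pm\lambda_j$ are at distance at least $\Delta$ from $\omega_l$. From $P\preceq F$ we get $\mathcal E(\omega_l)\le C_\Delta/n$.

The signals (7) therefore satisfy (8) with $R\le C_\Delta z/\sqrt n$. The two laws of $(Px,\|P^\perp x\|^2)$ are within total variation $CR$, which proves the claim. ∎

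The estimate $\mathcal E=O(1/n)$ also holds for any fixed nonzero frequency error. So in model (1) the likelihood increments do not grow linearly in $n$, as the large-sample part of the proof of [1, Theorem 8] assumes. The high-SNR part of that theorem is not affected by this observation.

### B. Resolved banks

The clusters of Lemma 1 are ill-conditioned. The next theorem gives the cost of avoiding them.

**Theorem 6.** *Fix the intervals, $z$ and $\alpha\in(0,1/4)$. As $n\to\infty$, the least size of a resolved bank that permits $\bar p_e\le\alpha$ is $\Theta(\sqrt{n\ln n})$.*

*Proof.* Constants in this proof may depend on the intervals and on $z$.

*Lower bound.* Remove the arcs of radius $W/(64m)$ around the points $\pm\lambda_j$. Their total length is at most $W/16$, and the integral of $S$ over the remaining set is at most $Cm^2$. Hence $S\le Cm^2$ on sets $G_l\subset\Omega_l$ of measure at least $W/2$. By (10), we may use these sets in Lemma 3 with $y=Cm^2/n$, provided $y\le n/16$.

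Let $\Sigma=\mathrm E\,\tilde s_\nu\tilde s_\nu^T$. Since $P\preceq F$,

$$\mathcal Q_\nu=\operatorname{tr}(P\Sigma P\Sigma)\le\operatorname{tr}(F\Sigma F\Sigma)=\mathrm E\langle F\tilde s_\nu,\tilde s'_\nu\rangle^2 .$$

The last inner product is bounded by $C/n$ times a sum of at most $16$ terms of the form

$$A(\theta,\theta')=\sum_\lambda\frac1{|\theta-\lambda|\,|\theta'-\lambda|},\qquad\theta\in\{\pm\omega_1,\pm\omega_2\},\quad\theta'\in\{\pm\omega'_1,\pm\omega'_2\}.$$

The function $S$ is even, so the Cauchy–Schwarz inequality gives $A\le Cm^2$. The triangle inequality also gives

$$A\le\frac1{|\theta-\theta'|}\sum_\lambda\Big(\frac1{|\theta-\lambda|}+\frac1{|\theta'-\lambda|}\Big)\le\frac{Cm^{3/2}}{|\theta-\theta'|}.$$

The variables $\theta,\theta'$ are independent and have bounded densities. Hence $\mathrm EA^2\le Cm^{7/2}$, and

$$\mathcal Q_\nu e^{64z^2y}\le Cn^{-2}m^{7/2}e^{Cm^2/n}.$$

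If $m\le c\sqrt{n\ln n}$ with small $c$, this tends to zero, and $y\le n/16$ for large $n$. Lemma 3 then gives $\bar p_e\ge1/4$.

*Upper bound.* Put $J=\lceil C_2\sqrt{n\ln n}\rceil$, $d=2\pi/J$ and $\delta=5\pi/L$. Replace the window of Lemma 1 by a normalized version of $w(t)=1+e^{i\delta t}$. Before normalization, $w(L)=0$, the norm is at most $2\sqrt L$, and for $d\le\theta\le2d$,

$$\hat w(\theta)=\frac{1-e^{i\theta L}}{1-e^{i\theta}}+\frac{1+e^{i\theta L}}{1-e^{i(\theta+\delta)}}=\frac2{1-e^{i\theta}}+O(\delta/d^2).$$

Since $\delta/d\to0$, the normalized response is at least $1/(4d\sqrt n)$ for large $n$.

Compute (3) at $\theta_j=(j+\frac14)d$ for $0\le j<J$. Apply the tests of Section III with $\eta=2\sqrt{\ln n}$. Each frequency $\omega_l$ present has $q\omega_l-\theta_j\in[d,2d]$ modulo $2\pi$ for some $j$. For large $C_2$, (4) gives $|b_{\omega_l}|\ge5\Gamma\eta$ in that vector. Hence $\bar p_e\le4qJ/n\to0$.

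By (2), the bank consists of the $2qJ$ points $\lambda$ with $q\lambda\in\{\theta_j,\theta_j-\delta\}$ for some $j$. Modulo $d$, the values $\pm q\lambda$ are $\pm d/4$ and $\pm(d/4-\delta)$. Once $d\ge6\delta$, the points $\pm\lambda$ are therefore separated by at least $\delta/q\ge5\pi/n$. The bank is resolved. ∎

## VI. Amplitudes Unevenness

According to [1, Theorem 9, part 3], robustness to frequency errors makes an algorithm fail at high SNR once $\max a_l/\min a_l$ exceeds a finite threshold. The argument there concerns penalized likelihoods with one blind frequency per candidate. A bank that is larger by a bounded factor removes the threshold.

**Theorem 7.** *For $n\ge C_\Delta$, there is a blind algorithm with at most $C_\Delta$ frequencies that does not use $z$ and has the following property. Fix $n$, any admissible order, frequencies and phases, and any positive amplitudes. If all the amplitudes are multiplied by $b\to\infty$, the error probability tends to zero.*

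*Proof.* Let $n\ge640q$. Use the algorithm of Section III with $k=2$, $d=1$ and $\eta=\ln(2+\|x\|)$. Lemma 2 is deterministic, so (5) remains sufficient for this random $\eta$. By F1 the signal is nonzero, and therefore $\eta/\ln b\to1$ in probability. The left side of (5) does not depend on $b$, while the right side is proportional to $b$. Hence (5) holds with probability tending to one. ∎

## VII. Conclusions

Under the hypotheses of Theorem 3, blind counting needs on the order of $1+W\sqrt{n\ell}/z$ correlators, whatever the amplitude ratios. At fixed SNR, a bank of bounded size extends the tolerable frequency uncertainty from $O(1/n)$ to $o(n^{-1/2})$, and no further. The bounds count outputs of full-length, unwindowed correlators. They do not restrict algorithms that work with the raw samples. We have not determined the sharp constants.

## Appendix A. Preliminary Results

We use four classical facts.

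**F1** (Montgomery–Vaughan [14]). If points $\theta_j\in\mathbb T$ are separated by at least $\delta$, the Gram matrix of the vectors $(e^{i\theta_jt})_{t=0}^{p-1}$ has its spectrum in $[p-2\pi/\delta,\ p+2\pi/\delta]$.

**F2** (Jackson; see [15]). A function on $\mathbb T$ with Lipschitz constant $A$ is uniformly within $CA/D$ of a trigonometric polynomial of degree at most $D$.

**F3** (Markov; see [15]). A polynomial $f$ of degree at most $k$ satisfies $\max|f'|\le(2k^2/L)\max|f|$ on an interval of length $L$.

**F4** (Hardy–Littlewood; see [16]). The maximal function of $f\ge0$ on $\mathbb T$ satisfies $\operatorname{mes}\{\mathcal Mf>y\}\le Cy^{-1}\int f$. If $K\ge0$ is even and decreasing on $[0,\pi]$, then $K*f\le(\int K)\,\mathcal Mf$.

For $h>0$, put $K_h(\theta)=h/(h^2+|\theta|^2)$, so that $\int_{\mathbb T}K_h\le\pi$. We will need

$$K_\delta*K_h\le8\pi K_h\qquad(0<\delta\le h). \tag{11}$$

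To check this at a point $\lambda$, put $r^2=h^2+|\lambda|^2$. For $|\theta|\le r/2$ we have $K_h(\lambda-\theta)\le4K_h(\lambda)$. For $|\theta|>r/2$ we have $K_\delta(\theta)\le4K_h(\lambda)$. Integrating the other factor in each case gives (11).

The next lemma assigns to each blind frequency a width that reflects how crowded its neighborhood is.

**Lemma 4.** *Let $\lambda_1,\dots,\lambda_m\in\mathbb T$ and $\rho\ge m$. There are $h_j\in[1/(2\rho),1]$ such that*

$$\beta(\theta):=\sum_jK_{h_j}(\theta-\lambda_j)\le4\rho\qquad(\theta\in\mathbb T),$$

*and the set $U=\bigcup_j\{\theta:|\theta-\lambda_j|\le h_j\}$ has measure at most $Cm/\rho$.*

*Proof.* Consider the following function on $(0,\infty)^m$:

$$2\rho\sum_jh_j-\frac12\sum_{j,k}\ln\big((h_j+h_k)^2+|\lambda_j-\lambda_k|^2\big).$$

It tends to infinity as $\max h_j\to\infty$. Because of the diagonal terms, it also does so as $\min h_j\to0$ with $\max h_j$ bounded. It therefore has a minimum, at which

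$$\sum_kK_{h_j+h_k}(\lambda_j-\lambda_k)=\rho\qquad\text{for every }j. \tag{12}$$

The term $k=j$ equals $1/(2h_j)$, and every term is at most $1/h_j$. Thus $1/(2\rho)\le h_j\le m/\rho\le1$.

Fix $\theta$, put $r_k^2=h_k^2+|\theta-\lambda_k|^2$, and let $j$ minimize $r_j$. Then

$$(h_j+h_k)^2+|\lambda_j-\lambda_k|^2\le(r_j+r_k)^2\le4r_k^2 .$$

So $K_{h_k}(\theta-\lambda_k)\le4K_{h_j+h_k}(\lambda_j-\lambda_k)$, and (12) gives $\beta\le4\rho$.

For $h\le h'\le1$, integration over $[-h,h]$ gives

$$(K_h*K_{h'})(u)\ge\frac\pi2\,\frac{h'}{h'^2+(|u|+h)^2}.$$

If $|\theta-\lambda_j|\le h_j$, this implies $(K_{h_j}*K_{h_k})(\theta-\lambda_k)\ge cK_{h_j+h_k}(\lambda_j-\lambda_k)$. Summing over $k$ and using (12), we get $(K_{h_j}*\beta)(\theta)\ge c\rho$. By F4, $\mathcal M\beta\ge c\rho$ on $U$. Since $\int\beta\le\pi m$, F4 also gives the bound on the measure of $U$. ∎

## Appendix B. Proofs

### A. Proof of Theorem 1

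We construct a vector that is close to $e_\omega$ and orthogonal to every $e_{\lambda_j}$. Imposing zeros through an outer function with slowly varying phase is an idea from the theory of admissible majorants and Toeplitz kernels [17], [18]. For standard facts about the Hardy space $\mathsf H^2$, see [16].

Discard repeated frequencies. Put $\rho=c_1n$, where the absolute constant $c_1\in(0,1]$ is chosen in Step 1. We may assume $y<n$ and $m\le\rho$, since otherwise the theorem is trivial for large $C$. Take $h_j$, $\beta$ and $U$ from Lemma 4. We will prove that

$$\|Pe_\omega\|^2\le C\beta(\omega)\qquad(\omega\notin U). \tag{13}$$

This suffices. Indeed, for $s\ge1$ let $U_s=\bigcup_j\{|\theta-\lambda_j|\le sh_j\}$. Each of these arcs lies in the $s$-fold dilate of a component of $U$, so $\operatorname{mes}U_s\le s\operatorname{mes}U$. Also $\int_{\mathbb T\setminus U_s}\beta\le2m/s$. By (13),

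$$\operatorname{mes}\{\|Pe_\omega\|^2>y\}\le\frac{Csm}n+\frac{Cm}{sy},$$

and we take $s=\sqrt{n/y}$.

*Step 1: an outer function.* Fix an even smooth function $\chi$ with $0\le\chi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Put

$$\psi(u)=-\chi(u)\ln|u|,\qquad v(\theta)=\sum_j\psi\big(|\theta-\lambda_j|/h_j\big).$$

Let $H$ be the outer function with boundary values $e^{-v-i\tilde v}$, where $\tilde v$ is the conjugate function of $v$. Then $|H|\le1$ everywhere, and $|H|\le|\theta-\lambda_j|/h_j$ near $\lambda_j$. Outside $U$, the function $H$ has modulus one and continues analytically across the circle.

We next estimate its phase. Up to a smooth compactly supported function, $\psi'$ is the principal value of $-\chi(u)/u$. It follows that $|\xi|\hat\psi(\xi)-\pi$ is rapidly decreasing, where $\hat\psi$ is the Fourier transform on $\mathbb R$. Its inverse transform $\kappa$ is therefore smooth. For $|u|>1$,

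$$\kappa(u)=-\frac1\pi\int\frac{\psi(s)}{(u-s)^2}\,ds .$$

Hence $|\kappa(u)|+|\kappa'(u)|\le C/(1+u^2)$ for all $u$.

Conjugation followed by differentiation is the Fourier multiplier $|\xi|$, both on $\mathbb R$ and on $\mathbb T$. Comparing Fourier coefficients shows that $\tilde v$ jumps by $\pi$ at each $\lambda_j$, and that elsewhere

$$\tilde v'(\theta)=\sum_j\sum_{k\in\mathbb Z}\frac1{h_j}\,\kappa\Big(\frac{\theta-\lambda_j+2\pi k}{h_j}\Big).$$

The jumps disappear in $B=H/\overline H=e^{-2i\tilde v}$, which is thus smooth. Since $1/(2\rho)\le h_j\le1$ and $\beta\le4\rho$,

$$|B'|\le C\beta,\qquad|B''|\le C\rho\beta, \tag{14}$$

with $C$ independent of $c_1$. Now fix $c_1$ so small that F2 gives a trigonometric polynomial $T$ of degree at most $n$ with

$$\|\overline B-T\|_\infty\le\tfrac12 . \tag{15}$$

*Step 2: polynomials with the required zeros.* Write $\zeta=e^{i\theta}$, and let function norms be those of $L^2(d\theta/2\pi)$. Define the conjugate-linear isometric involution $\mathcal Jf=\zeta^{n-1}\overline B\,\overline f$. Put $S_1=\mathsf H^2$ and $S_2=\mathcal JS_1$.

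Let $g_0\in S_1\cap S_2$ and $G=Hg_0$. Then $G\in\mathsf H^2$. Also $G=\zeta^{n-1}\overline{Hf}$ for some $f\in\mathsf H^2$. So $G$ is a polynomial of degree less than $n$. Since $G/H\in L^2$, it vanishes at every $e^{i\lambda_j}$. Its conjugated coefficient vector is therefore orthogonal to every $e_{\lambda_j}$.

We have $S_2^\perp=\zeta^n\overline B\,\mathsf H^2$ and $\zeta^nT\,\mathsf H^2\subset S_1$. For $f_1\in S_1^\perp$ and $f_2\in S_2^\perp$, (15) thus gives $|\langle f_1,f_2\rangle|\le\frac12\|f_1\|\|f_2\|$. Consequently,

$$\|f_1+f_2\|^2\ge\tfrac12\big(\|f_1\|^2+\|f_2\|^2\big).$$

If $\mathcal Jg=g$, then $g$ has the same distance from $S_1$ and from $S_2$. Hence

$$|\langle g,f_1+f_2\rangle|\le\operatorname{dist}(g,S_1)\big(\|f_1\|+\|f_2\|\big)\le2\operatorname{dist}(g,S_1)\,\|f_1+f_2\|.$$

The orthogonal complement of $S_1^\perp+S_2^\perp$ is $S_1\cap S_2$. For such $g$, we conclude that

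$$\operatorname{dist}(g,S_1\cap S_2)\le2\operatorname{dist}(g,S_1). \tag{16}$$

*Step 3: the approximation.* Fix $\omega\notin U$. Translate all the frequencies so that $\omega=0$, and multiply $H$ by a constant of modulus one so that $H=1$ at $\zeta=1$. The properties above are preserved, and now $B=1$ at $\zeta=1$. Put

$$D_n=\frac{1-\zeta^n}{1-\zeta},\qquad f=\frac{1-\overline B}{1-\zeta},\qquad g=\frac{1-\zeta^n\overline B}{1-\zeta}=D_n+\zeta^nf .$$

Direct substitution gives $\mathcal Jg=g$. The negative Fourier coefficients of $g$ are those of $f$ with index below $-n$. Hence $\operatorname{dist}(g,S_1)\le\|f'\|/n$, where $f'=df/d\theta$. Moreover,

$$Hg-D_n=\frac{(H-1)-\zeta^n(\overline H-1)}{1-\zeta}.$$

Let $g_0$ be the projection of $g$ onto $S_1\cap S_2$. The coefficient vector of $D_n$ is $e_0$. By Step 2, (16) and $|H|\le1$,

$$\|Pe_0\|\le\|D_n-Hg_0\|\le2\Big\|\frac{1-H}{1-\zeta}\Big\|+\frac2n\|f'\| . \tag{17}$$

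*Step 4: the two error terms.* Since $|H|\le1$, we have $|1-H|^2\le2\operatorname{Re}(1-H)$. The Poisson formula, Fatou's lemma and (14) give

$$\Big\|\frac{1-H}{1-\zeta}\Big\|^2\le\lim_{r\uparrow1}\frac{2\operatorname{Re}(1-H(r))}{1-r^2}\le\Big|\frac{dH}{d\zeta}(1)\Big|=|\tilde v'(0)|\le C\beta(0). \tag{18}$$

For the second term, put $u=1-\overline B$ and $\delta=1/(4\rho)$. Then $u=0$ at $\theta=0$, and $\delta\le h_j/2$ for all $j$.

On $|\theta|\le\delta$ we have $\beta(\theta)\le4\beta(0)$. Taylor's formula and (14) give $|f'|\le Cn\beta(0)$ there. This range contributes at most $Cn\beta(0)^2\le Cn^2\beta(0)$ to $\|f'\|^2$.

On $\delta\le|\theta|\le\pi$, (14) and $\beta\le4\rho$ give

$$|f'|^2\le C\Big(\frac{|u'|^2}{\theta^2}+\frac{|u|^2}{\theta^4}\Big),\qquad|u'|^2\le Cn\beta,\qquad|u|^2\le Cn|\theta|\,\Big|\int_0^\theta\beta\Big| .$$

By Fubini's theorem and (11), this range contributes at most

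$$Cn\int_{\mathbb T}\frac{\beta(\theta)\,d\theta}{\theta^2+\delta^2}=\frac{Cn}\delta(K_\delta*\beta)(0)\le Cn^2\beta(0).$$

Thus $\|f'\|^2\le Cn^2\beta(0)$. Together with (17) and (18), this proves (13). ∎

### B. Proof of Lemma 1

Let $Q$ be the polynomial of degree $k-1$ defined by the Fejér kernel identity

$$Q(\sin^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2 .$$

Then $Q(0)=1$, and $Q(1)=0$ because $k$ is even. On $[0,1]$ we have $0\le Q(u)\le\min\{1,1/(k^2u)\}$. For $f(t)=Q(t/L)$, comparison with an integral gives

$$\sum_{t<L}f(t)^2\le1+2L/k^2\le3L/k^2 .$$

Let $\zeta=e^{i\theta}$ with $d\le\theta\le2d$, so that $d/2\le|1-\zeta|\le2d$. Expand $(1-\zeta e^u)^{-1}=\sum_{s\ge0}\gamma_su^s$. Cauchy's estimate on the circle $|u|=|1-\zeta|/4$ gives

$$\gamma_0=\frac1{1-\zeta},\qquad|\gamma_s|\le\frac2{|1-\zeta|}\Big(\frac8d\Big)^s .$$

The polynomial $A=\sum_s\gamma_sf^{(s)}$ satisfies $A(t)-\zeta A(t+1)=f(t)$. Therefore

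$$\hat f(\theta)=A(0)-\zeta^LA(L).$$

The terms with $s=0$ contribute $1/(1-\zeta)$. By F3, $|f^{(s)}|\le(2k^2/L)^s$ on $[0,L]$. Since $16k^2/(Ld)\le1/10$, the other terms contribute at most $4/(9|1-\zeta|)$ in modulus. Hence $|\hat f(\theta)|\ge5/(18d)$. After normalization, the response is at least

$$\frac{5k}{18\sqrt3\,d\sqrt L}>\frac k{7d\sqrt L}.$$

Finally, consider

$$f_\varepsilon(t)=Q\Big(\frac{e^{i\varepsilon t}-1}{e^{i\varepsilon L}-1}\Big).$$

This is a combination of the $k$ exponentials $e^{is\varepsilon t}$, $0\le s<k$. It vanishes at $t=L$ and tends to $f$ as $\varepsilon\to0$. For small $\varepsilon>0$, its normalized response still exceeds $k/(7d\sqrt L)$ throughout $[d,2d]$. Take $w$ to be this normalized function. ∎

## References

[1] A. Kharin, "Estimating the number of superimposed sinusoids," arXiv:2010.11114.

[2] B. Nadler and A. Kontorovich, "Model selection for sinusoids in noise: Statistical analysis and a new penalty term," *IEEE Trans. Signal Process.*, vol. 59, 2011.

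[3] D. C. Rife and R. R. Boorstyn, "Single tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[4] J. A. Rice and M. Rosenblatt, "On frequency estimation," *Biometrika*, vol. 75, 1988.

[5] J. K. Nielsen, T. L. Jensen, J. R. Jensen, M. G. Christensen, and S. H. Jensen, "Grid size selection for nonlinear least-squares optimization in spectral estimation and array processing," in *Proc. EUSIPCO*, 2016, pp. 1653–1657.

[6] D. Ramasamy, S. Venkateswaran, and U. Madhow, "Compressive parameter estimation in AWGN," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[7] A. Rasooli, "Compressed single-tone frequency estimation with unknown complex gain: Singular rates and global identifiability," arXiv:2608.30623, 2026.

[8] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[9] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

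[10] L. H. Loomis, "A note on the Hilbert transform," *Bull. Amer. Math. Soc.*, vol. 52, 1946.

[11] S. Pawar and K. Ramchandran, "Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity," in *Proc. IEEE ISIT*, 2013.

[12] Y. Hua and T. K. Sarkar, "Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[14] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.* (2), vol. 8, 1974.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[16] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[17] V. Havin and J. Mashreghi, "Admissible majorants for model subspaces of $H^2$," Parts I and II, *Canad. J. Math.*, vol. 55, 2003.

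[18] N. Makarov and A. Poltoratski, "Meromorphic inner functions, Toeplitz kernels and the uncertainty principle," in *Perspectives in Analysis*. Springer, 2005.
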